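# An Eckart–Young theorem and a quasi-optimal increasing rank Riemannian method for generalized Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how well the solution of $AXM+MXA=C$ can be approximated at a given rank in the energy norm. Here $A$ and $M$ are symmetric positive definite and $C$ is positive semidefinite of any rank. The best error at rank $p$ is equivalent to the tail, after index $p$, of the eigenvalues of one explicit matrix. A Riemannian method with rank-one exchange steps reaches this error level from any starting point without exceeding rank $p$. Its linear rate depends on $p$ alone, not on the dimension or the condition number. Its increasing rank version meets a tolerance $\varepsilon$ with rank at most $r$ in $O(r\log(2/\varepsilon))$ steps, where $r$ is the lowest possible rank for the tolerance $\varepsilon/c$ and $c$ is absolute. Corresponding bounds are derived for the residual and for $\mathcal H_2$ model reduction.

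**Keywords:** Generalized Lyapunov equations, Low-rank approximation, Eckart–Young theorem, Riemannian optimization, Mesh independence

## 1 Introduction

We study low-rank approximations to the solution $X^*$ of the generalized Lyapunov equation
$$\mathcal L(X):=AXM+MXA=C. \tag{1.1}$$
The matrices $A,M\in\mathbb R^{n\times n}$ are symmetric positive definite, and $C\neq0$ is symmetric positive semidefinite, so that $X^*\succeq0$. For discretized PDEs, the condition number $\kappa=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A)$ grows without bound as the mesh is refined.

Riemannian solvers minimize the error in the energy norm $\|Z\|_{\mathcal L}=\mathrm{tr}(Z^T\mathcal L(Z))^{1/2}$ over matrices of fixed rank [19]. Huang and Huang [9] combine such a solver with a loop that increases the rank. In their experiments it reaches a given residual at a lower rank than ADI and Krylov methods, but their theory guarantees only stationarity at each rank.

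This leaves two questions. What is the lowest rank for a given accuracy? Can a local method find it in a number of steps that is insensitive to $\kappa$? Neither the truncated singular value decomposition (SVD) nor local minimality gives an answer. Both can miss the best error by a factor of order $\sqrt\kappa$ (Example 6.1).

### 1.1 Contributions

Let $A\#M=M^{1/2}(M^{-1/2}AM^{-1/2})^{1/2}M^{1/2}$ be the geometric mean, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $X^*(A\#M)$. Define
$$\mathrm{opt}_p=\min_{\mathrm{rank}(Z)\le p}\|X^*-Z\|_{\mathcal L},\qquad \tau_p=\Big(\sum_{j>p}\lambda_j^2\Big)^{1/2},$$
where $Z$ need not be symmetric. We prove that there is an absolute constant $c_*$ such that
$$2\tau_p^2\le \mathrm{opt}_p^2\le c_*\tau_p^2$$
for all $n,p,A,M$ and $C$ (Theorem 4.2). The same rank appears on both sides.

The proof is algorithmic. We give a method whose iterates are positive semidefinite, have rank at most $p$, and satisfy
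$$\|X^*-X_k\|_{\mathcal L}^2\le c_*\tau_p^2+\Big(1-\frac1{1+c_*p}\Big)^k\|X^*\|_{\mathcal L}^2$$
(Theorem 4.1). Its increasing rank version attains the lowest rank, up to an absolute factor in the tolerance (Theorem 5.1).

A rescaled version comes within a factor $O(\sqrt{1+\log\kappa})$ of the smallest residual at rank $p$ (Theorem 5.2). The number $\tau_p$ also gives, up to an absolute constant, the optimal $\mathcal H_2$ reduction error of a symmetric system with any number of inputs (Theorem 5.3).

The constants from our proofs are large, and we have not optimized them. All statements assume exact arithmetic.

### 1.2 Related Work

**Low-rank methods for Lyapunov equations.** The decay estimates in [3, 13] bound the singular values of $X^*$ in terms of $\kappa$ and $\mathrm{rank}(C)$. They do not identify the best error for a given equation. Riemannian methods are developed in [5, 9, 12, 14, 19], and errors or residuals close to those of the truncated SVD are observed in [9, 14].

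Benner and Breiten [4] relate energy minimization to $\mathcal H_2$ model reduction. Positivity of the residual after locally optimal rank-one updates is proved in [6, 10]. The residual factorization in Lemma 4.1 is the one known for ADI and pseudo-optimal reduced models [20].

**Landscape and local search results.** General guarantees for stationary points require a small restricted condition number or an enlarged rank [11, 18, 22]. For example, [22] excludes spurious local minima when $p>\frac14(\kappa-1)^2\,\mathrm{rank}(X^*)$ and $p\ge\mathrm{rank}(X^*)$, whereas the solution of (1.1) usually has full rank. The idea of exchanging rank-one terms is taken from local search [2]. The guarantees there enlarge the rank by a factor that grows at least linearly with $\kappa$.

**Approximation in weighted norms.** Computing $\mathrm{opt}_p$ is a weighted low-rank approximation problem, which is NP-hard for general weights [7]. For weights of low rank, the algorithms in [15] take time exponential in the target rank, and the output of [21] need not have low rank. The energy norm is a discrete $H^1$ norm, for which no SVD is available. Ali and Nouy [1] bound the $H^1$ error of several substitutes, with factors that depend on the rank and on the regularity of the singular functions.

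We are not aware of an earlier result for (1.1) that keeps the rank and has a constant independent of $n$, $p$ and $\kappa$.

### 1.3 Outline

Section 2 proves two facts about the Lyapunov operator, and Section 3 sets up the fixed-rank problem. Section 4 states the method and proves the main results. Section 5 treats the increasing rank algorithm and other error measures. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries and Notation

**Notations.** We write $\langle Z,Z'\rangle=\mathrm{tr}(Z^TZ')$, $\langle Z,Z'\rangle_{\mathcal L}=\langle\mathcal L(Z),Z'\rangle$ and $[Z,Z']=ZZ'-Z'Z$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and $A+t$ means $A+tI$. The constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

**Reduction to $M=I$.** The substitutions
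$$A\to M^{-1/2}AM^{-1/2},\qquad C\to M^{-1/2}CM^{-1/2},\qquad X\to M^{1/2}XM^{1/2}$$
preserve rank, semidefiniteness and the energy norm. After an orthogonal change of basis, we may therefore assume that $M=I$ and $A=\mathrm{diag}(a_1,\dots,a_n)$. Put
$$\tilde Z=A^{1/4}ZA^{1/4},\quad \hat G=A^{-1/4}GA^{-1/4},\quad s_{ij}=\log\frac{a_i}{a_j},\quad \psi_0(s)=\frac1{2\cosh(s/2)}.$$
Then $\tau_p^2=\sum_{j>p}\lambda_j(\tilde X^*)^2$. Since $2\cosh(s/2)\ge2+s^2/4$,
$$\|Z\|_{\mathcal L}^2=\sum_{i,j}\frac{\tilde Z_{ij}^2}{\psi_0(s_{ij})}\ge2\|\tilde Z\|_F^2+\tfrac14\|[\log A,\tilde Z]\|_F^2. \tag{2.1}$$

**Rank-one quotients.** For symmetric $Z$ we have $\|Z\|_{\mathcal L}=\sqrt2\|A^{1/2}Z\|_F$. In particular,
$$\|xx^T\|_{\mathcal L}=\sqrt2\,|x|\,|A^{1/2}x|=\min_{t>0}\frac{x^T(A+t)x}{\sqrt{2t}}. \tag{2.2}$$
For symmetric $G$, define
$$\nu_A(G)=\max_{x\ne0}\frac{x^TGx}{\sqrt2\,|x|\,|A^{1/2}x|}.$$
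Lemma 2.1 turns a bound on this quotient into matrix bounds.

**Lemma 2.1.** *Let $G$ be symmetric with $\nu=\nu_A(G)\ge0$.*

1. *The matrix $E=\mathcal L^{-1}(G)$ satisfies $\tilde E\preceq\nu I$.*
2. *If $AG+GA\succeq0$, then $\|GA^{-1/2}\|_2\lesssim\nu$.*

*Proof.* By (2.2), $G\preceq\nu(A+t)/\sqrt{2t}$ for every $t>0$. Taking $t=|\omega|$ gives
$$E=\frac1{2\pi}\int_{\mathbb R}(A+\mathrm i\omega)^{-1}G(A-\mathrm i\omega)^{-1}d\omega\preceq\frac\nu\pi\int_0^\infty(A+t)(A^2+t^2)^{-1}\frac{dt}{\sqrt{2t}}=\nu A^{-1/2},$$
because $\int_0^\infty u^{\pm1/2}(1+u^2)^{-1}du=\pi/\sqrt2$. This proves the first claim.

For the second claim, write $AG+GA=KK^T$. Then $G=\int_0^\infty e^{-tA}KK^Te^{-tA}dt\succeq0$. Let $P_k$ be the spectral projector of $A$ for $[4^k,4^{k+1})$, $k\in\mathbb Z$. The bound on $G$ with $t=4^k$ gives $\|P_kGP_k\|_2\lesssim2^k\nu$. Hence
$$\|P_kK\|_2^2=\|P_k(AG+GA)P_k\|_2\lesssim8^k\nu.$$
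The integral formula for $G$ now yields
$$\|P_kGA^{-1/2}P_l\|_2\lesssim\nu\,\frac{8^{(k+l)/2}\,2^{-l}}{4^k+4^l}\le\nu\,2^{-|k-l|/2}.$$
Summing over the block diagonals completes the proof. ∎

Lemma 2.2 shows that (2.1) can be reversed for errors whose residual is positive semidefinite.

**Lemma 2.2.** *Let $G\succeq0$ and $E=\mathcal L^{-1}(G)$. If $\psi\ge0$ is even and nonincreasing on $[0,\infty)$, then*
$$\sum_{i,j}\hat G_{ij}^2\,\psi(s_{ij})\lesssim\Big(\psi(0)+\int_0^\infty\psi\Big)\|\tilde E\|_F^2. \tag{2.3}$$
*In particular,*
$$\|E\|_{\mathcal L}\lesssim\|\tilde E\|_F,\qquad\|\hat G\|_F^2\lesssim(1+\log\kappa)\|\tilde E\|_F^2. \tag{2.4}$$

*Proof.* Group the indices by the value of $\lfloor\log a_i\rfloor$. Since $\hat G\succeq0$, its blocks have the form $B_kB_l^T$, and
$$\|B_kB_l^T\|_F^2=\langle B_k^TB_k,B_l^TB_l\rangle\le\tfrac12\|B_kB_k^T\|_F^2+\tfrac12\|B_lB_l^T\|_F^2.$$
So the squared entries on any one block diagonal sum to at most $\beta=\sum_k\|B_kB_k^T\|_F^2$. On the block $(k,l)$ we have $|s_{ij}|\ge|k-l|-1$. The left side of (2.3) is therefore at most $(3\psi(0)+2\int_0^\infty\psi)\beta$.

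Moreover, $\tilde E_{ij}=\psi_0(s_{ij})\hat G_{ij}$, so $\beta\le\psi_0(1)^{-2}\|\tilde E\|_F^2$. This proves (2.3). For (2.4), take $\psi=\psi_0$, and then take the indicator function of $[-\log\kappa,\log\kappa]$. ∎

## 3 Problem Statement

Let $\phi(X)=\|X^*-X\|_{\mathcal L}^2$. Up to an additive constant, $\phi/2$ is the cost function $\mathrm{tr}(XAXM)-\mathrm{tr}(XC)$ of [9, 19]. For $p\ge1$ we consider
$$\min\ \phi(X)\quad\text{s.t.}\quad X\succeq0,\ \ \mathrm{rank}(X)\le p. \tag{3.1}$$

**Galerkin matrices.** Given a subspace $\mathcal U$ of dimension $q$, choose an orthonormal basis $U=[u_1,\dots,u_q]$ with
$$U^TAU=\Lambda=\mathrm{diag}(\alpha_1,\dots,\alpha_q).$$
Let $\mathrm{Gal}(\mathcal U)$ minimize $\phi$ among the matrices $X=USU^T$. Its core solves $\Lambda S+S\Lambda=U^TCU$, so $S\succeq0$. We call such an $X$ a *Galerkin matrix*.

Replacing $\mathcal U$ by $\mathrm{range}(X)$ does not change $X$, so we always assume that $S\succ0$ and $q=\mathrm{rank}(X)$. The case $X=0$ is included, with empty factors. Put
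$$F=S^{-1},\qquad R=C-\mathcal L(X).$$
Then $U^TRU=0$, and consequently
$$\phi(X)=\langle R,X^*\rangle=\langle C,X^*-X\rangle\le\phi(0). \tag{3.2}$$

**Retraction.** For $\Xi=[\xi_1,\dots,\xi_q]\in\mathbb R^{n\times q}$, define
$$X(\Xi)=(US+\Xi)F(US+\Xi)^T=X+T(\Xi)+N(\Xi),$$
where $T(\Xi)=U\Xi^T+\Xi U^T$ and $N(\Xi)=\Xi F\Xi^T$. This is the quotient retraction $(Y+\xi)(Y+\xi)^T$ used in [9], with $Y=US^{1/2}$ and $\xi=\Xi S^{-1/2}$.

We measure directions in a preconditioned metric of the type used in [12]:
$$\langle\Xi,\Xi'\rangle_\Lambda=\langle A\Xi+\Xi\Lambda,\Xi'\rangle,\qquad\|\Xi\|_\Lambda^2=\sum_j\xi_j^T(A+\alpha_j)\xi_j=\|\Xi U^T\|_{\mathcal L}^2.$$
Thus $\|T(\Xi)\|_{\mathcal L}\le2\|\Xi\|_\Lambda$. Expanding $\phi$ gives
$$\phi(X(\Xi))=\phi(X)-4\langle\Delta,\Xi\rangle_\Lambda+H(\Xi)+2\langle T(\Xi),N(\Xi)\rangle_{\mathcal L}+\|N(\Xi)\|_{\mathcal L}^2, \tag{3.3}$$
where the descent direction $\Delta$ and the Hessian form $H$ are given by
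$$A\Delta+\Delta\Lambda=RU,\qquad H(\Xi)=\|T(\Xi)\|_{\mathcal L}^2-2\langle R,N(\Xi)\rangle.$$

**Adding and removing a rank-one term.** Define
$$\gamma=\nu_A(R),\qquad\delta=1/\nu_\Lambda(F)\quad(q\ge1).$$
If $X\ne X^*$, then $\gamma>0$ by (3.2). The number $\gamma^2$ is the largest decrease of $\phi$ obtainable by adding a term $xx^T$.

If $y=Uv$ and $v^TFv=1$, then $X-yy^T$ is positive semidefinite of rank $q-1$. The number $\delta$ is the smallest value of $\|yy^T\|_{\mathcal L}$ over these $y$.

## 4 A Riemannian Method with Exchange Steps

### 4.1 Algorithm Statement

One step of the method is stated in Algorithm 1. It is understood to leave $X^*$ unchanged.

---

**Algorithm 1** Riemannian step with exchange

**Input:** a rank bound $p\ge1$ and a Galerkin matrix $X\ne X^*$ of rank $q\le p$.
**Output:** a Galerkin matrix $X_+$ of rank at most $p$.

1. *Gradient candidate.* Form $X'=X(\Delta)$.
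2. *Curvature candidate* (if $q\ge1$). Find $\Xi$ that minimizes $H$ on $\|\Xi\|_\Lambda=1$ up to an additive error $1/8$. Form $X(s\Xi)$, where $s\in\mathbb R$ minimizes the quartic $\phi(X(s\Xi))$.
3. *Exchange candidate.* Find $x$ with $\gamma_x:=x^TRx/\|xx^T\|_{\mathcal L}\ge\gamma/2$, and scale it so that $\|xx^T\|_{\mathcal L}=\gamma_x$. If $q<p$, set $y=0$. Otherwise find $y=Uv$ with $v^TFv=1$ and $\|yy^T\|_{\mathcal L}\le2\delta$. Form $X-yy^T+xx^T$.
4. Let $\mathcal U_+$ be the range of the candidate with the smallest value of $\phi$. Return $X_+=\mathrm{Gal}(\mathcal U_+)$.

---

All candidates are feasible for (3.1), and $X_+$ is at least as good as each of them. Comparing values of $\phi$ does not require $X^*$.

Step 1 solves $q$ shifted systems and needs no line search. The range of $X'$ is the subspace produced by one step of the iterative rational Krylov algorithm [8].

Step 2 is a symmetric eigenvalue problem, needed only to a fixed absolute accuracy. Applying its operator costs $q$ shifted solves.

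Step 3 uses (2.2). It suffices to maximize $\sqrt{2t}\,x^TRx/x^T(A+t)x$ for $t$ on a grid of ratio $2$ covering the spectrum of $A$, and to do the same for $F$ and $\Lambda$. Since $\mathrm{rank}(R)\le\mathrm{rank}(C)+2q$, each of the $O(1+\log\kappa)$ grid points needs at most that many shifted solves and one small eigenvalue problem.

In the original coordinates, $U$ is $M$-orthonormal and the shifted matrices are $A+tM$. No matrix square root is computed.

### 4.2 Convergence Analysis

Throughout this section, $X\ne X^*$ is a Galerkin matrix of rank $q\le p$. We write
$$E'=X^*-X',\quad R'=\mathcal L(E'),\quad\eta=\|\Delta\|_\Lambda,\quad g=\phi(X)-\phi(X'),\quad V=U+\Delta F,$$
so that $X'=VSV^T$. We also factor $C=BB^T$ and put
$$B_1=U^TB,\qquad K=FB_1,\qquad B'=B-VB_1.$$

Lemma 4.1 shows that the gradient candidate never increases the energy and always has a positive semidefinite residual.

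**Lemma 4.1.** *We have*
$$R'=B'B'^T,\qquad\Lambda F+F\Lambda=KK^T,\qquad AV-V\Lambda=B'K^T, \tag{4.1}$$
$$g\ge2\eta^2+\langle R',X'\rangle\ge2\eta^2, \tag{4.2}$$
$$0\preceq\tilde E'\preceq(\gamma+2\eta)I. \tag{4.3}$$

*Proof.* The matrix $W=VS=US+\Delta$ and the core $S$ satisfy
$$AW+W\Lambda=CU=BB_1^T,\qquad\Lambda S+S\Lambda=B_1B_1^T. \tag{4.4}$$
Hence $AX'=AWV^T=BB_1^TV^T-VS\Lambda V^T$. Adding the transpose gives $\mathcal L(X')=BB^T-B'B'^T$, which is the first identity in (4.1). The second follows by multiplying the last equation in (4.4) by $F$ on both sides. For the third, use $WK=VB_1$ to obtain
$$AV=BK^T-W\Lambda F=BK^T-W(KK^T-F\Lambda)=B'K^T+V\Lambda.$$

Since $\langle\Delta,US\rangle_\Lambda=\langle RU,US\rangle=0$, we have
$$\langle CU,\Delta\rangle=\langle US+\Delta,\Delta\rangle_\Lambda=\eta^2. \tag{4.5}$$
Together with (3.2), this gives
$$\phi(X')+\langle R',X'\rangle=\langle R',X^*\rangle=\langle C,X^*-X'\rangle=\phi(X)-2\eta^2-\langle C,N(\Delta)\rangle.$$
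The matrices $C$, $N(\Delta)$, $R'$ and $X'$ are positive semidefinite, so (4.2) follows.

Finally, $R'\succeq0$ implies $E'\succeq0$, and $N(\Delta)\succeq0$ implies $E'\preceq\mathcal L^{-1}(R)-T(\Delta)$. Applying Lemma 2.1(1) to the first term and (2.1) to the second gives (4.3). ∎

Lemma 4.2 describes when the other two candidates make progress.

**Lemma 4.2.** *If $q<p$ or $\gamma>16\delta$, the exchange candidate decreases $\phi$ by at least $\gamma^2/10$. If $q=p$ and $\gamma\le16\delta$, then*
$$\|F\Lambda^{-1/2}\|_2\lesssim1/\gamma,\qquad\|N(\Xi)\|_{\mathcal L}\lesssim\|\Xi\|_\Lambda^2/\gamma\quad\text{for all }\Xi. \tag{4.6}$$
*In the latter case, if $H(\Xi)<-\frac14\|\Xi\|_\Lambda^2$ for some $\Xi$, the curvature candidate decreases $\phi$ by an amount $\gtrsim\gamma^2$.*

*Proof.* In the first case, $\|yy^T\|_{\mathcal L}\le\gamma/8\le\gamma_x/4$. Since $y^TRy=0$,
$$\phi(X-yy^T+xx^T)-\phi(X)\le-2\gamma_x^2+\big(\tfrac54\gamma_x\big)^2\le-\tfrac7{64}\gamma^2.$$

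In the second case, (4.1) allows us to apply Lemma 2.1(2) to $\Lambda$ and $F$. This gives the first bound in (4.6). The second follows from
$$\|N(\Xi)\|_{\mathcal L}\le\sqrt2\,\|A^{1/2}\Xi\|_F\,\|F\Lambda^{-1/2}\|_2\,\|\Xi\Lambda^{1/2}\|_F.$$

Under the last hypothesis, the direction chosen in Step 2 has $H(\Xi)\le-1/8$. Choose the sign of $s$ so that the linear term in (3.3) is nonpositive. Then
$$\phi(X(s\Xi))-\phi(X)\le-s^2/8+O(|s|^3/\gamma+s^4/\gamma^2).$$
Taking $|s|$ to be a small absolute multiple of $\gamma$ proves the claim. ∎

To compare $X$ with $\tau_p$, we must compare $\Lambda^{1/2}=(U^TAU)^{1/2}$ with $U^TA^{1/2}U$. The first matrix always dominates the second, but for a general subspace there is no reverse inequality independent of $\kappa$. The central step of the analysis is that a second-order condition supplies one.

For $J\in\mathbb R^{n\times q}$, put
$$J_\circ=A^{1/4}J\Lambda^{-1/4},\qquad\mu(J)=\max\{\|J\|_2,\ \|A^{1/2}J\Lambda^{-1/2}\|_2\}.$$
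Note that $\mu(U)=1$. The three lines theorem, followed by Cauchy's estimate at $z=0$, gives
$$\|A^zJ_\circ\Lambda^{-z}\|_2\le\mu(J)\ \ \text{for }|\mathrm{Re}\,z|\le\tfrac14,\qquad\|(\log A)J_\circ-J_\circ\log\Lambda\|_2\le4\mu(J). \tag{4.7}$$

Let $w(s,t)=st/(s+t)$. On $q\times q$ matrices, define
$$\langle\Gamma,\Gamma'\rangle_w=\sum_{i,j}w(\alpha_i,\alpha_j)\Gamma_{ij}\Gamma'_{ij}.$$
Transposition preserves the associated norm. By Cauchy–Schwarz, $w(\alpha_i,\alpha_j)(\sigma+\sigma')^2\le\alpha_i\sigma^2+\alpha_j\sigma'^2$ for real $\sigma,\sigma'$. Hence a matrix $\Gamma$ with columns $\Lambda^{-1}J^TAz_j+J^Tz_j'$ satisfies
$$\|\Gamma\|_w^2\le\mu(J)^2\sum_j\big(z_j^TAz_j+\alpha_j|z_j'|^2\big). \tag{4.8}$$
In particular, the matrix
$$\Gamma_J(\Xi)=(\Lambda^{-1}J^TA-J^T)\,\Xi$$
satisfies $\|\Gamma_J(\Xi)\|_w\le\mu(J)\|\Xi\|_\Lambda$.

**Lemma 4.3.** *Suppose that for all $\Xi\in\mathbb R^{n\times q}$,*
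$$\langle\Gamma_U(\Xi),\Gamma_U(\Xi)^T\rangle_w\le\tfrac12\|T(\Xi)\|_{\mathcal L}^2+\tfrac14\|\Xi\|_\Lambda^2. \tag{4.9}$$
*Then $U_\circ^TU_\circ\succeq\frac1{600}I$. Equivalently, $U^TA^{1/2}U\succeq\frac1{600}(U^TAU)^{1/2}$.*

*Proof.* We first derive a quartic inequality by testing (4.9), and then localize it.

*A test direction.* Fix $b\in\mathbb R^q\setminus\{0\}$, let $y=Ub$, and put
$$I_{bb}=\sum_{i,j}b_i^2b_j^2w(\alpha_i,\alpha_j),\quad I_{by}=\sum_{i,j}y_i^2b_j^2w(a_i,\alpha_j),\quad I_{yy}=\sum_{i,j}y_i^2y_j^2w(a_i,a_j).$$
For $t>0$, let
$$z(t)=t(A+t)^{-1}y,\qquad x(t)=tU(\Lambda+t)^{-1}b-z(t).$$
The first term of $x(t)$ is the $(A+t)$-orthogonal projection of $z(t)$ onto $\mathrm{range}(U)$. Using Pythagoras' theorem, $|y|=|b|$, and $t^2/(a+t)=t-w(a,t)$, we obtain
$$x(t)^T(A+t)x(t)=\sum_jb_j^2w(\alpha_j,t)-\sum_iy_i^2w(a_i,t)\le\sum_jb_j^2w(\alpha_j,t). \tag{4.10}$$
Let $\Xi$ have the columns $\xi_j=b_jx(\alpha_j)$. Then $\|\Xi\|_\Lambda^2\le I_{bb}$.

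To estimate $T(\Xi)$, let $e_i$ be the coordinate vectors. List the vectors $b_ju_j$ and $-y_ie_i$ as $m_1,\dots,m_{q+n}$, and list the corresponding numbers $\alpha_j$ and $a_i$ as $t_1,\dots,t_{q+n}$. Then $\sum_km_k=0$ and $x(t)=\sum_k\frac t{t_k+t}m_k$. Therefore
$$\sum_l\big(x(t_l)m_l^T+m_lx(t_l)^T\big)=\sum_{k,l}\frac{t_l+t_k}{t_k+t_l}\,m_km_l^T=0.$$
This says that $T(\Xi)=Q+Q^T$, where $Q=\sum_iy_ix(a_i)e_i^T$. By (4.10),
$$\|Q\|_{\mathcal L}^2=\sum_iy_i^2\,x(a_i)^T(A+a_i)x(a_i)\le I_{by}.$$
Hence $\|T(\Xi)\|_{\mathcal L}^2\le4I_{by}$.

The matrix $\Lambda^{-1}U^TA-U^T$ vanishes on $\mathrm{range}(U)$. So the $j$th column of $\Gamma_U(\Xi)$ is
$$b_j\Big(b-\Lambda^{-1}U^TAz(\alpha_j)-U^T\big(y-z(\alpha_j)\big)\Big).$$
Since $z(t)^TAz(t)+t|y-z(t)|^2=\sum_iy_i^2w(a_i,t)$, inequality (4.8) gives $\|\Gamma_U(\Xi)-bb^T\|_w^2\le I_{by}$. Also $\|bb^T\|_w^2=I_{bb}$. Substituting these estimates into (4.9) yields
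$$I_{bb}-2\sqrt{I_{bb}I_{by}}-I_{by}\le2I_{by}+\tfrac14I_{bb},$$
which forces $I_{by}\ge I_{bb}/16$.

The kernel $w(s,t)=\int_0^\infty(se^{-\sigma s})(te^{-\sigma t})\,d\sigma$ is positive semidefinite, so $I_{by}^2\le I_{bb}I_{yy}$. Moreover, $w(s,t)\le\sqrt{st}/2$. We conclude that
$$(y^TA^{1/2}y)^2\ge2I_{yy}\ge I_{bb}/128. \tag{4.11}$$

*Localization.* We use a smooth partition of unity, as in the IMS formula [16] and in Sjöstrand's comparison of lower bounds in different sequence norms [17]. Let $G=U_\circ^TU_\circ$, $D=\log\Lambda$ and $v=\Lambda^{1/4}b$. Then
$$y^TA^{1/2}y=v^TGv,\qquad I_{bb}=\sum_{i,j}v_i^2v_j^2\,\psi_0(D_{ii}-D_{jj}).$$
Suppose that the numbers $D_{jj}$ with $v_j\ne0$ lie in an interval of integer length $\ell$. Splitting it into $\ell$ unit intervals and applying Cauchy–Schwarz gives $I_{bb}\ge\psi_0(1)|v|^4/\ell$. Since $\psi_0(1)>0.44$, inequality (4.11) implies
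$$v^TGv\ge\frac{|v|^2}{18\sqrt\ell}.$$

Let $\chi(s)=\sqrt{2/\ell}\cos(\pi s/\ell)$ for $|s|\le\ell/2$, and let $\chi=0$ elsewhere. As $\int\chi^2=1$, the last bound shows that
$$\bar G:=\int_{\mathbb R}\chi(D-s)\,G\,\chi(D-s)\,ds\succeq\frac1{18\sqrt\ell}I.$$
Put $G(z)=\Lambda^zG\Lambda^{-z}$. By Plancherel's theorem, $\bar G=\int_{\mathbb R}G(\mathrm i\omega)\rho(\omega)\,d\omega$, where $\rho$ is the squared modulus of the unitary Fourier transform of $\chi$. This is an even probability density with second moment $\int(\chi')^2=\pi^2/\ell^2$.

By (4.7), the matrix $G(z)=(A^{-z}U_\circ\Lambda^z)^T(A^zU_\circ\Lambda^{-z})$ has norm at most $1$ for $|\mathrm{Re}\,z|\le1/4$. Cauchy's estimate gives $\|G''(\mathrm i\omega)\|_2\le32$. Expand $G(\mathrm i\omega)$ at $\omega=0$. The linear term integrates to zero, so $\|\bar G-G\|_2\le16\pi^2/\ell^2$. With $\ell=400$,
$$\lambda_{\min}(G)\ge\frac1{360}-\frac{\pi^2}{10^4}>\frac1{600}.\qquad∎$$

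Proposition 4.1 treats the case in which none of the three candidates is known to make substantial progress.

**Proposition 4.1.** *There is an absolute constant $\epsilon_0\in(0,\frac12]$ with the following property. If*
$$q=p,\qquad\gamma\le16\delta,\qquad g\le\epsilon_0^2\gamma^2,\qquad H(\Xi)\ge-\tfrac14\|\Xi\|_\Lambda^2\ \text{ for all }\Xi, \tag{4.12}$$
*then $\phi(X')\lesssim\tau_p^2+g$.*

*Proof.* By (4.2), $\eta\le\epsilon_0\gamma$. Since $V-U=\Delta F$, inequalities (4.6) and (4.3) give
$$\|X'-X\|_{\mathcal L}\lesssim\epsilon_0\gamma,\qquad\mu(V-U)\lesssim\epsilon_0,\qquad0\preceq\tilde E'\preceq2\gamma I. \tag{4.13}$$
The hidden constants do not depend on $\epsilon_0$.

*Step 1: verification of (4.9).* Fix $\Xi$. By (4.1),
$$F=\int_0^\infty e^{-t\Lambda}KK^Te^{-t\Lambda}dt,\qquad KB'^T\Xi=\Lambda\Gamma_V(\Xi).$$
Every real square matrix $P$ satisfies $\|P\|_F^2\ge\mathrm{tr}(P^2)$. Therefore
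$$\begin{aligned}\langle R',N(\Xi)\rangle&=\int_0^\infty\|B'^T\Xi e^{-t\Lambda}K\|_F^2\,dt\\&\ge\int_0^\infty\mathrm{tr}\big((\Lambda\Gamma_V(\Xi)e^{-t\Lambda})^2\big)\,dt=\langle\Gamma_V(\Xi),\Gamma_V(\Xi)^T\rangle_w.\end{aligned}$$
We have $\langle R'-R,N(\Xi)\rangle=\langle X-X',N(\Xi)\rangle_{\mathcal L}$ and $\Gamma_V-\Gamma_U=\Gamma_{V-U}$. By (4.6), (4.8) and (4.13), replacing $R'$ by $R$ and $V$ by $U$ thus changes each side by $O(\epsilon_0)\|\Xi\|_\Lambda^2$. The last hypothesis in (4.12) reads
$$\langle R,N(\Xi)\rangle\le\tfrac12\|T(\Xi)\|_{\mathcal L}^2+\tfrac18\|\Xi\|_\Lambda^2.$$
Hence (4.9) holds if $\epsilon_0$ is small enough.

*Step 2: the range of $\tilde X'$.* By Lemma 4.3, (4.7) and (4.13), the smallest singular value of $V_\circ$ is at least $600^{-1/2}-O(\epsilon_0)$. We fix $\epsilon_0$ so that this is at least $1/30$ and Step 1 applies. Let $\Pi$ be the orthogonal projector onto $\mathrm{range}(V_\circ)$, which has dimension $p$.

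We have $\tilde X'=V_\circ(\Lambda^{1/4}S\Lambda^{1/4})V_\circ^T$. The inverse of the middle factor is similar to $F\Lambda^{-1/2}$. So (4.6) gives
$$\gamma\Pi\preceq c_1\tilde X' \tag{4.14}$$
for an absolute constant $c_1$. With $V_\circ^\dagger$ denoting the pseudoinverse,
$$(I-\Pi)(\log A)\Pi=(I-\Pi)\big((\log A)V_\circ-V_\circ\log\Lambda\big)V_\circ^\dagger.$$
It follows from (4.7) that
$$\|[\log A,\Pi]\|_2\lesssim1. \tag{4.15}$$

*Step 3: the error outside this range.* Let $Z=(I-\Pi)\tilde E'(I-\Pi)$. Apply $|a+b|^2\le2|a|^2+2|b|^2$ to the quadratic form of $\tilde E'$, and use $\Pi\tilde E'\Pi\preceq2\gamma\Pi$. This gives
$$Z\preceq2\tilde E'+4\gamma\Pi,\qquad\tilde E'\preceq2Z+4\gamma\Pi. \tag{4.16}$$
Since $\tilde X^*=\tilde X'+\tilde E'$, the first inequality and (4.14) imply
$$Z+2\gamma\Pi\preceq(2+6c_1)\tilde X^*.$$
The eigenvalues of the left side are $2\gamma$, repeated $p$ times, followed by those of $Z$ on $\mathrm{range}(I-\Pi)$. Monotonicity of eigenvalues gives $\lambda_j(Z)\lesssim\lambda_{p+j}(\tilde X^*)$ for $j\le n-p$. Hence
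$$\|Z\|_F\lesssim\tau_p. \tag{4.17}$$

*Step 4: the whole error.* Let $\zeta=\|E'\|_{\mathcal L}$. Since $\hat R'\succeq0$, the second inequality in (4.16), together with (4.14) and (4.2), gives
$$\zeta^2=\langle\hat R',\tilde E'\rangle\le2\langle\hat R',Z\rangle+4c_1\langle R',X'\rangle\le2\langle\hat R',Z\rangle+4c_1g. \tag{4.18}$$
By (2.1) and (4.15),
$$\|[\log A,Z]\|_F\le\|[\log A,\tilde E']\|_F+2\|[\log A,\Pi]\|_2\|\tilde E'\|_F\lesssim\zeta.$$
Let $\ell\ge1$. Apply Cauchy–Schwarz, and then (2.3) with $\psi(s)=(1+s^2/\ell^2)^{-1}$:
$$\begin{aligned}\langle\hat R',Z\rangle&\le\Big(\sum_{i,j}(\hat R'_{ij})^2\psi(s_{ij})\Big)^{1/2}\Big(\|Z\|_F^2+\ell^{-2}\|[\log A,Z]\|_F^2\Big)^{1/2}\\&\lesssim\sqrt\ell\,\zeta\,\tau_p+\zeta^2/\sqrt\ell.\end{aligned}$$
For a large enough absolute $\ell$, the last term is absorbed by the left side of (4.18). Thus $\zeta^2\lesssim\zeta\tau_p+g$, and so $\zeta^2\lesssim\tau_p^2+g$. ∎

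Proposition 4.1 also gives a certificate for the method of [9]. A second-order stationary point on the rank-$p$ manifold is a Galerkin matrix with $\Delta=0$ and $H\ge0$. If it passes the computable test $\gamma\le16\delta$, its error is $O(\tau_p)$.

We can now prove the global convergence result.

**Theorem 4.1.** *There is an absolute constant $c_*\ge1$ such that, for every $p\ge1$ and every Galerkin matrix $X$ of rank at most $p$, Algorithm 1 satisfies*
$$\phi(X_+)\le c_*\Big(\tau_p^2+p\,\big(\phi(X)-\phi(X_+)\big)\Big). \tag{4.19}$$
*Consequently, from any such starting matrix $X_0$, the iterates $X_{k+1}=(X_k)_+$ satisfy*
$$\|X^*-X_k\|_{\mathcal L}^2\le c_*\tau_p^2+\Big(1-\frac1{1+c_*p}\Big)^k\|X^*\|_{\mathcal L}^2. \tag{4.20}$$

*Proof.* The case $X=X^*$ is trivial. Otherwise let $d=\phi(X)-\phi(X_+)$. Then $\phi(X_+)\le\phi(X')$ and $d\ge g\ge2\eta^2$. If (4.12) holds, Proposition 4.1 gives (4.19).

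Suppose that (4.12) fails. Then $d\gtrsim\gamma^2$, either because $g>\epsilon_0^2\gamma^2$ or by Lemma 4.2. Bound the first $p$ eigenvalues of $\tilde E'$ by (4.3), and bound the others using $0\preceq\tilde E'\preceq\tilde X^*$. Since $R'\succeq0$, inequality (2.4) gives
$$\phi(X')\lesssim\|\tilde E'\|_F^2\le p(\gamma+2\eta)^2+\tau_p^2\lesssim pd+\tau_p^2.$$
This proves (4.19). Rearranging it yields
$$\phi(X_+)-c_*\tau_p^2\le\frac{c_*p}{1+c_*p}\big(\phi(X)-c_*\tau_p^2\big).$$
Induction and (3.2) give (4.20). ∎

The bound (4.20) remains valid if other descent steps for (3.1), each followed by a Galerkin projection, are inserted between the iterations. The Newton steps of [9] can be used in this way.

Theorem 4.2 is the announced characterization of the best error.

**Theorem 4.2.** *For all $A,M\succ0$, $C\succeq0$ and $0\le p\le n$,*
$$2\tau_p^2\ \le\ \mathrm{opt}_p^2\ \le\min_{X\succeq0,\ \mathrm{rank}(X)\le p}\|X^*-X\|_{\mathcal L}^2\ \le\ c_*\tau_p^2.$$

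*Proof.* The first inequality follows from (2.1) and the classical Eckart–Young theorem applied to $\tilde X^*$. The second is immediate.

For $p\ge1$, Problem (3.1) has a global minimizer $X$, since its feasible set is closed and $\phi$ is coercive. This minimizer is a Galerkin matrix and satisfies $\phi(X_+)=\phi(X)$. So (4.19) gives the third inequality. For $p=0$ it follows from (2.4), after enlarging $c_*$ if necessary. ∎

## 5 Increasing Rank Algorithm and Other Error Measures

### 5.1 Increasing Rank Algorithm

By (4.19), slow progress at rank $p$ proves that no matrix of rank $p$ is much better than the current iterate. Algorithm 2 raises the rank only in that situation.

---

**Algorithm 2** Increasing rank method with exchange

**Input:** a tolerance $\varepsilon\in(0,1)$ and a stagnation parameter $\theta>0$.

1. Set $X=0$ and $p=1$.
2. Compute $X_+$ by Algorithm 1.
3. If $\phi(X_+)\le\varepsilon^2\phi(0)$, return $X_+$.
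4. If $p\,(\phi(X)-\phi(X_+))\le\theta\,\phi(X_+)$, set $p\gets p+1$.
5. Set $X\gets X_+$ and go to Step 2.

---

Steps 3 and 4 use values $\phi(X)=\langle R,\mathcal L^{-1}(R)\rangle$. One ADI sweep over the grid of Section 4.1 gives them to relative accuracy $1/9$, because the ADI rational function has modulus at most $1/3$ on the spectrum. Using these estimates, together with exact differences of $\phi$, changes only the constants below.

Let $r(\varepsilon)$ be the lowest rank of any matrix $Z$ with $\|X^*-Z\|_{\mathcal L}\le\varepsilon\|X^*\|_{\mathcal L}$.

**Theorem 5.1.** *Let $0<\theta\le1/(2c_*)$ and $r=r(\varepsilon/\sqrt{c_*})$. After at most $r+4r\theta^{-1}\log(1/\varepsilon)$ calls of Algorithm 1, Algorithm 2 returns a matrix $X\succeq0$ with*
$$\|X^*-X\|_{\mathcal L}\le\varepsilon\|X^*\|_{\mathcal L},\qquad r(\varepsilon)\le\mathrm{rank}(X)\le r(\varepsilon/\sqrt{c_*}).$$

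*Proof.* Suppose that Step 4 raises $p$. By (4.19) and Theorem 4.2,
$$\varepsilon^2\phi(0)<\phi(X_+)\le2c_*\tau_p^2\le c_*\,\mathrm{opt}_p^2,$$
so $p<r$. Since $r\ge1$, the rank bound never exceeds $r$, and it is raised at most $r-1$ times.

The value of $\phi$ never increases. Every nonfinal call after which $p$ is not raised divides $\phi$ by at least $1+\theta/r$. As $\log(1+\theta/r)\ge\theta/(2r)$, there are at most $4r\theta^{-1}\log(1/\varepsilon)$ such calls. ∎

### 5.2 The Residual

The stopping criterion in [9] uses the residual. Let
$$\mathrm{res}_p=\min_{\mathrm{rank}(Z)\le p}\|C-\mathcal L(Z)\|_F,\qquad\tau_p^\sharp=\Big(\sum_{j>p}\lambda_j(A^{1/2}X^*A^{1/2})^2\Big)^{1/2}.$$
Theorem 5.2 shows that a rescaling of the equation makes Algorithm 1 nearly minimize the residual.

**Theorem 5.2.** *For $0\le p\le n$,*
$$2\tau_p^\sharp\le\mathrm{res}_p\lesssim\sqrt{1+\log\kappa}\ \tau_p^\sharp. \tag{5.1}$$
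*For $p\ge1$, iterate Algorithm 1 with the right-hand side $A^{1/4}CA^{1/4}$. Let $X_k'$ be the gradient candidate at the $k$th iterate, and put $Z_k=A^{-1/4}X_k'A^{-1/4}$. Then $Z_k\succeq0$ has rank at most $p$, and*
$$\|C-\mathcal L(Z_k)\|_F^2\lesssim(1+\log\kappa)\Big(\mathrm{res}_p^2+\Big(1-\frac1{1+c_*p}\Big)^k\|C\|_F^2\Big). \tag{5.2}$$

*Proof.* Since $a_i+a_j\ge2\sqrt{a_ia_j}$, every matrix $E$ satisfies $\|\mathcal L(E)\|_F\ge2\|A^{1/2}EA^{1/2}\|_F$. The classical Eckart–Young theorem gives the lower bound in (5.1).

The rescaled equation has the solution $\tilde X^*$. Its tail is $\tau_p^\sharp$, and
$$\|\tilde X^*\|_{\mathcal L}^2=\sum_{i,j}C_{ij}^2\psi_0(s_{ij})\le\tfrac12\|C\|_F^2.$$
By Lemma 4.1, the residual $R_k'$ of $X_k'$ in that equation is positive semidefinite. Also $C-\mathcal L(Z_k)=\hat R_k'$. Inequalities (2.4), (2.1) and (4.2) give
$$\|C-\mathcal L(Z_k)\|_F^2\lesssim(1+\log\kappa)\|\tilde X^*-X_k\|_{\mathcal L}^2.$$
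Now (4.20) gives (5.2) with $\tau_p^\sharp$ in place of $\mathrm{res}_p$. This implies (5.2), and letting $k\to\infty$ gives the upper bound in (5.1). ∎

This variant applies $A^{\pm1/4}$ to the factors of the right-hand side and of the output. For $M\neq I$, the theorem concerns $\|M^{-1/2}RM^{-1/2}\|_F$. Passing to $\|R\|_F$ costs at most the condition number of $M$, which is bounded for standard finite elements on quasi-uniform meshes.

### 5.3 Model Reduction

Consider the system $M\dot x=-Ax+Bu$ with output $B^Tx$, and let $C=BB^T$. For $M=I$, the $\mathcal H_2$ error $\mathcal E$ of a stable model $(-A_r,B_r,C_r)$ is given by
$$\mathcal E^2=\int_0^\infty\|B^Te^{-tA}B-C_re^{-tA_r}B_r\|_F^2\,dt.$$
Theorem 5.3 identifies its optimal value. The comparison with the Galerkin error used in the proof is due to [4].

**Theorem 5.3.** *The infimum of $\mathcal E^2$ over all stable models of order at most $p$ lies between $2\tau_p^2$ and $c_*\tau_p^2$.*

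*Proof.* We may assume that the reduced model is controllable. Let $W$ and $S\succ0$ solve
$$AW+WA_r^T=BB_r^T,\qquad A_rS+SA_r^T=B_rB_r^T,$$
and put $X'=WS^{-1}W^T$. Expanding the square and minimizing over $C_r$ gives
$$\mathcal E^2=\langle C,X^*\rangle-2\,\mathrm{tr}(B^TWC_r^T)+\mathrm{tr}(C_rSC_r^T)\ge\langle C,X^*-X'\rangle. \tag{5.3}$$
The computation following (4.4) shows that $R'=C-\mathcal L(X')$ equals $B'B'^T$, where $B'=B-WS^{-1}B_r$. Hence
$$\mathcal E^2\ge\phi(X')+\langle R',X'\rangle\ge\mathrm{opt}_p^2\ge2\tau_p^2.$$

Conversely, let $X$ minimize (3.1), and take $(A_r,B_r,C_r)=(\Lambda,B_1,B_1^T)$. The identity in (5.3), together with (3.2) and (4.5), gives $\mathcal E^2=\phi(X)-2\eta^2\le c_*\tau_p^2$. ∎

## 6 Examples

The following examples, all with $M=I$, show the roles of the exchange step and of the hypotheses.

**Example 6.1 (local minimizers and the truncated SVD).** Let $A=\mathrm{diag}(1,\kappa)$ and $C=\mathrm{diag}(6,2\kappa)$, so that $X^*=\mathrm{diag}(3,1)$. For $p=1$, the truncated SVD is $X=\mathrm{diag}(3,0)$. At this point $\Delta=0$, and for $\Xi=(s,t)^T$,
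$$H(\Xi)=8s^2+(2+2\kappa/3)\,t^2.$$
Thus $X$ is a nondegenerate local minimizer of (3.1). Its error is $\sqrt{2\kappa}$ and its residual norm is $2\kappa$. The matrix $\mathrm{diag}(0,1)$ has error $\sqrt{18}$ and residual norm $6$. So Theorem 4.1 cannot hold for a method that stops at every local minimizer.

**Example 6.2 (the weighted truncated SVD).** Theorem 4.2 does not follow by truncating $\tilde X^*$. Keep $A$ with $\kappa>1$, and let
$$\tilde X^*=\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix},\qquad\sigma=\kappa^{-1/2}.$$
The matrix $\hat C$ has diagonal entries $2$ and off-diagonal entries $1+1/\kappa$, so $C\succeq0$. Here $\tau_1=1-\sigma$. Discarding the smaller eigenvalue of $\tilde X^*$ leaves off-diagonal entries $-\tau_1/2$. By (2.1), the resulting energy error is at least $\kappa^{1/4}\tau_1/\sqrt2$.

**Example 6.3 (indefinite right-hand sides).** The hypothesis $C\succeq0$ cannot be weakened to $X^*\succeq0$. With identity blocks of order $p+1$, let
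$$A=\begin{pmatrix}I&0\\0&\kappa I\end{pmatrix},\qquad\tilde X^*=\begin{pmatrix}I&I\\I&I\end{pmatrix}.$$
Then $\tau_p=2$. Any matrix of rank at most $p$ misses the upper right block by at least $1$ in the Frobenius norm. Hence $\mathrm{opt}_p\ge\kappa^{1/4}$.

**Example 6.4 (the logarithm in (5.1)).** Let $a_i=\exp(i)$, and let all entries of $C$ equal $1$. Then $\mathrm{res}_0=n$, while $(\tau_0^\sharp)^2=\sum_{i,j}\psi_0(i-j)^2\lesssim n$. Since $1+\log\kappa=n$, the factor in (5.1) has the correct order.

## 7 Conclusions

For generalized Lyapunov equations with a positive semidefinite right-hand side, the eigenvalues of $X^*(A\#M)$ determine the best energy error at every rank up to an absolute constant. Gradient, curvature and exchange steps together reach this error level at a rate that depends only on the rank. The resulting increasing rank method attains the lowest rank sought in [9], measured in the energy norm and up to an absolute factor in the tolerance.

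Two questions remain open. We do not know the best value of $c_*$. We also do not know whether an efficient method can avoid the logarithmic factor in the residual bound (5.2).

## References

[1] M. Ali and A. Nouy. Singular value decomposition in Sobolev spaces: Parts I and II. arXiv:1809.11001 and arXiv:1912.11293.

[2] K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. *ICLR*, 2021.

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[4] P. Benner and T. Breiten. On optimality of approximate low rank solutions of large-scale matrix equations. *Systems Control Lett.* 67, 2014.

[5] I. Bioli, D. Kressner and L. Robol. Preconditioned low-rank Riemannian optimization for symmetric positive definite linear matrix equations. arXiv:2408.16416.

[6] T. Breiten and E. Ringh. Residual-based iterations for the generalized Lyapunov equation. arXiv:1807.10715.

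[7] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[8] S. Gugercin, A. C. Antoulas and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30, 2008.

[9] Z. Huang and W. Huang. An increasing rank Riemannian method for generalized Lyapunov equations. arXiv:2308.00213.

[10] D. Kressner and P. Sirković. Truncated low-rank methods for solving general linear matrix equations. *Numer. Linear Algebra Appl.* 22, 2015.

[11] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[12] B. Mishra and R. Sepulchre. Riemannian preconditioning. *SIAM J. Optim.* 26, 2016.

[13] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* 40, 2000.

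[14] M. Porcelli, E. Riccietti and M. Sutti. RMAR1: A Riemannian multilevel adaptive regularization method with application to fixed-rank problems. arXiv:2611.39016.

[15] I. Razenshteyn, Z. Song and D. P. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[16] B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré Sect. A* 38, 1983.

[17] J. Sjöstrand. Wiener type algebras of pseudodifferential operators. *Séminaire sur les Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

[18] A. Uschmajew and B. Vandereycken. On critical points of quadratic low-rank matrix optimization problems. *IMA J. Numer. Anal.* 40, 2020.

[19] B. Vandereycken and S. Vandewalle. A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[20] T. Wolf and H. K. F. Panzer. The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction. *Internat. J. Control* 89, 2016.

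[21] D. P. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.

[22] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
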